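# A short convergence proof for the YPR, YLS and YHS conjugate gradient techniques in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yahaya, Kumam and Abubakar proved that their YPR, YLS and YHS conjugate gradient techniques for vector optimization are globally convergent, in the sense that the norm of the steepest descent direction has limit inferior zero. They assume strong Wolfe steps, a finitely generated cone, a Lipschitz Jacobian and a bounded level set. We give one short, self-contained proof for all three techniques. It consists of an induction with the triangle inequality and a telescoping sum, and it uses neither Property (∗) nor the Zoutendijk condition. It needs only standard Wolfe steps and a continuously differentiable objective with one scalarization, by a nonzero generator of the dual cone, that is bounded below on the initial level set. If the Jacobian is also Lipschitz on that set, the smallest of the first $N$ steepest descent norms is $O(N^{-1/2})$.

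*2020 Mathematics Subject Classification.* 90C29, 90C52, 90C30.

*Key words and phrases.* Conjugate gradient method; vector optimization; sufficient descent condition; Wolfe conditions; global convergence.

## 1. Introduction

Conjugate gradient (CG) techniques were brought to vector optimization problems (VOPs) by Lucambio Pérez and Prudente [6], and their convergence theory largely follows the scalar one.

For a single objective, there are two classical lines of argument. For the Fletcher–Reeves (FR) and Dai–Yuan (DY) parameters, one estimates the growth of the squared norm of the search direction and contradicts the Zoutendijk condition [2, 3]. For the nonnegative Polak–Ribière–Polyak (PRP) and Hestenes–Stiefel (HS) parameters, one uses the longer argument of Gilbert and Nocedal [4], based on their Property (∗). Wei, Li and Qi [9] later designed scalar parameters that give sufficient descent whatever the step size.

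We are concerned with the VOP

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n. \tag{1.1}$$

Here $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, and $a\preccurlyeq_Q b$ means $b-a\in Q$, for a closed, convex, pointed cone $Q$ with nonempty interior. Let $u_k$ be the steepest descent direction at $z_k$. A CG technique takes the form

$$z_{k+1}=z_k+t_kd_k,\qquad d_1=u_1,\qquad d_k=u_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

Building on [9], Yahaya, Kumam and Abubakar [11] introduced three choices of $\beta_k$, called YPR, YLS and YHS, which modify the PRP, Liu–Storey and HS parameters. Their main result [11, Theorems 3.4–3.6] is that each choice gives

$$\liminf_{k\to\infty}\|u_k\|=0. \tag{1.3}$$

They assume that the steps satisfy the strong Wolfe conditions, $Q$ is finitely generated, the level set $\mathcal L=\{z\mid F(z)\preccurlyeq_Q F(z_1)\}$ is bounded, and the Jacobian $JF$ is Lipschitz on an open set containing $\mathcal L$. Their proof verifies Property (∗) and then invokes the vector Gilbert–Nocedal theorem of [6].

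The closest other work is the analysis of scaled FR and DY parameters in [6] and the recent general theorem of Lucambio Pérez and Prudente [7, Theorem 4.3]. The latter compares $\beta_k$ with ratios of an auxiliary sequence, a device that goes back to [3] and that we also use. Both analyses rely on a Lipschitz Jacobian and the Zoutendijk condition.

Our observation is that the three parameters leave enough slack to estimate $\|d_k\|$ by the triangle inequality alone. If $\|u_k\|$ stays away from zero, the rate of descent along $d_k$ is then at least a fixed multiple of $\|d_k\|$. The first Wolfe condition forces the iterates to converge, and the second forbids this. We obtain (1.3) for standard Wolfe steps, assuming only that one scalarization of $F$ is bounded below on $\mathcal L$ (Assumption 3.1). This contains the result of [11].

Section 2 fixes the notation. Section 3 gives the proof. Section 4 compares it with earlier arguments, and Section 5 concludes.

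## 2. Preliminaries

The notions below come from [5, 6]. Let $Q^*=\{p\mid\langle p,y\rangle\ge0\ \text{for all } y\in Q\}$. Fix a compact set $C$ of unit vectors with $Q^*=\operatorname{cone}(\operatorname{conv}C)$. For example, $C$ may consist of all unit vectors of $Q^*$, or of the canonical basis when $Q=\mathbb R^m_+$. Define

$$\zeta(z,d):=\max_{p\in C}\langle JF(z)d,p\rangle,\qquad u(z):=\operatorname*{arg\,min}_{d\in\mathbb R^n}\Big\{\zeta(z,d)+\tfrac12\|d\|^2\Big\}. \tag{2.4}$$

The minimizer exists and is unique by strong convexity.

**Definition 2.1.** A vector $d$ is a *$Q$-descent direction* at $z$ if $\zeta(z,d)<0$. A point with no such direction is *$Q$-critical*.

**Definition 2.2.** [6] Fix $0<\rho<\sigma<1$ and $e\in Q$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. A step $t>0$ along a $Q$-descent direction $d$ at $z$ satisfies the *standard Wolfe conditions* if

$$F(z+td)\preccurlyeq_Q F(z)+\rho t\,\zeta(z,d)\,e, \tag{2.5}$$

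$$\zeta(z+td,d)\ge\sigma\zeta(z,d). \tag{2.6}$$

The *strong Wolfe conditions* replace (2.6) by the more restrictive inequality $|\zeta(z+td,d)|\le\sigma|\zeta(z,d)|$.

**Lemma 2.1.** [5] *For all $z,z',d,d'\in\mathbb R^n$ and $t\ge0$:*

(a) $\zeta(z,d'+td)\le\zeta(z,d')+t\zeta(z,d)$;

(b) $|\zeta(z',d)-\zeta(z,d)|\le\|JF(z')-JF(z)\|\,\|d\|$;

(c) $\zeta(z,u(z))=-\|u(z)\|^2$, *and $u(z)=0$ exactly when $z$ is $Q$-critical.*

*Proof.* Parts (a) and (b) hold because $\zeta(z,\cdot)$ is a maximum of linear functions and $C$ consists of unit vectors. The function $s\mapsto s\zeta(z,u(z))+\frac12s^2\|u(z)\|^2$ on $s>0$ is minimal at $s=1$, which gives the identity in (c). So a nonzero $u(z)$ is a $Q$-descent direction. Conversely, a small multiple of a $Q$-descent direction makes the objective in (2.4) negative, and then $u(z)\ne0$. □

## 3. Main results

**Assumption 3.1.** *For some $p\in C$, the function $f:=\langle p,F(\cdot)\rangle$ is bounded below on $\mathcal L=\{z\mid F(z)\preccurlyeq_Q F(z_1)\}$.*

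Since $F$ is continuous, this holds whenever $\mathcal L$ is bounded.

Write

$$u_k:=u(z_k),\qquad h_k:=-\zeta(z_k,d_k),\qquad b_k:=\zeta(z_k,d_{k-1}).$$

Fix $\mu_1\in(0,1)$ and $\mu_2>\mu_1$. By Lemma 2.1(c), the parameters of [11, (3.16)–(3.18) and Remark 3.2] are

$$\beta_k=\max\left\{0,\ \frac{\mu_1\|u_k\|^2-|\zeta(z_{k-1},u_k)|}{E_k+\mu_2|b_k|}\right\},\qquad 
E_k=\begin{cases}\|u_{k-1}\|^2&\text{(YPR)},\\ h_{k-1}&\text{(YLS)},\\ h_{k-1}+b_k&\text{(YHS)}.\end{cases} \tag{3.7}$$

**Algorithm 1.**

- **Step 0.** Choose $z_1\in\mathbb R^n$ and one of the three rules in (3.7). Set $k=1$.
- **Step 1.** Compute $u_k$, and stop if $u_k=0$.
- **Step 2.** Form $d_k$ from (1.2) and (3.7).
- **Step 3.** Choose $t_k>0$ satisfying (2.5) and (2.6) at $z_k$ along $d_k$.
- **Step 4.** Set $z_{k+1}=z_k+t_kd_k$, increase $k$ by one, and return to Step 1.

The first lemma recovers the sufficient descent condition of [11], with the same constant.

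**Lemma 3.2.** *In Algorithm 1, $E_k>0$ for $k\ge2$, and $h_k\ge(1-\mu_1/\mu_2)\|u_k\|^2>0$ for $k\ge1$. For YPR and YLS this holds with arbitrary step sizes.*

*Proof.* We have $h_1=\|u_1\|^2$. Suppose $h_{k-1}>0$. Then $E_k>0$: this is immediate for YPR and YLS, and for YHS condition (2.6) gives $E_k\ge(1-\sigma)h_{k-1}$. Now (3.7) and Lemma 2.1(a),(c) give

$$\beta_k\big(E_k+\mu_2|b_k|\big)\le\mu_1\|u_k\|^2,\qquad h_k\ge\|u_k\|^2-\beta_kb_k. \tag{3.8}$$

The first inequality shows that $\beta_kb_k\le(\mu_1/\mu_2)\|u_k\|^2$. Substituting this in the second completes the induction. □

The same two inequalities also control the length of $d_k$. Put

$$\mu:=\min\{1,\mu_2\},\qquad \kappa:=1-\mu_1/\mu\in(0,1).$$

**Lemma 3.3.** *In Algorithm 1, if $\|u_j\|\ge\varepsilon>0$ for all $j\le k$, then $h_k\ge\kappa\varepsilon\|d_k\|$.*

*Proof.* Define

$$(w_k,r_k):=\begin{cases}\big(\min\{h_k,\|u_k\|^2\},\ |b_k|\big)&\text{for YPR},\\ (h_k,\ b_k)&\text{for YLS and YHS},\end{cases}$$

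where $r_k$ is needed only for $k\ge2$. In each case

$$E_k+\mu_2|b_k|\ge\mu(w_{k-1}+r_k).$$

For YPR and YLS this follows from $E_k\ge w_{k-1}>0$ and $|b_k|\ge r_k$. For YHS it follows from $w_{k-1}+r_k=E_k>0$. Hence (3.8) yields

$$\beta_k(w_{k-1}+r_k)\le(1-\kappa)\|u_k\|^2,\qquad w_k\ge\|u_k\|^2-\beta_kr_k.$$

Eliminating $\beta_kr_k$, we obtain

$$w_k\ge\kappa\|u_k\|^2+\beta_kw_{k-1}. \tag{3.9}$$

We now show by induction that $w_k\ge\kappa\varepsilon\|d_k\|$. This holds for $k=1$, since $w_1=\|u_1\|^2$ and $d_1=u_1$. If it holds for $k-1$, then (3.9) and the triangle inequality give

$$w_k\ge\kappa\varepsilon\big(\|u_k\|+\beta_k\|d_{k-1}\|\big)\ge\kappa\varepsilon\|d_k\|.$$

Since $h_k\ge w_k$, the lemma follows. □

**Theorem 3.2.** *Let $F$ be continuously differentiable and let Assumption 3.1 hold. With any of the parameters YPR, YLS and YHS, Algorithm 1 either stops at a $Q$-critical point or satisfies*

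$$\liminf_{k\to\infty}\|u(z_k)\|=0.$$

*Proof.* Suppose that neither alternative holds. Then $\varepsilon:=\inf_k\|u_k\|>0$, so $h_k\ge\kappa\varepsilon\|d_k\|>0$ for every $k$ by Lemmas 3.2 and 3.3.

By (2.5), all iterates lie in $\mathcal L$. Pairing (2.5) with $p$ gives

$$f(z_k)-f(z_{k+1})\ge\rho\langle p,e\rangle\,t_kh_k\ge\rho\langle p,e\rangle\,\kappa\varepsilon\,\|z_{k+1}-z_k\|. \tag{3.10}$$

As $f$ is bounded below on $\mathcal L$, summing shows that $\sum_k\|z_{k+1}-z_k\|<\infty$. Thus $\{z_k\}$ converges.

On the other hand, (2.6) and Lemma 2.1(b) give

$$\|JF(z_{k+1})-JF(z_k)\|\ge\frac{\zeta(z_{k+1},d_k)-\zeta(z_k,d_k)}{\|d_k\|}\ge\frac{(1-\sigma)h_k}{\|d_k\|}\ge(1-\sigma)\kappa\varepsilon \tag{3.11}$$

for every $k$. This contradicts the continuity of $JF$ at the limit of $\{z_k\}$. □

Strong Wolfe steps are standard Wolfe steps, and a bounded level set implies Assumption 3.1. Therefore Theorem 3.2 contains Theorems 3.4, 3.5 and 3.6 of [11], for all admissible $\mu_1,\mu_2,\rho,\sigma$.

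The Lipschitz hypothesis of [11] was not needed. When it is available, the same two inequalities give a rate.

**Corollary 3.1.** *In addition to the hypotheses of Theorem 3.2, let $JF$ be Lipschitz on $\mathcal L$ with constant $L>0$. If Algorithm 1 performs $N$ steps, then*

$$\min_{k\le N}\|u(z_k)\|^2\le\frac{L\,\big(f(z_1)-\inf_{\mathcal L}f\big)}{\rho(1-\sigma)\kappa^2\langle p,e\rangle\,N}.$$

*Proof.* With $\varepsilon:=\min_{k\le N}\|u_k\|$, inequalities (3.10) and (3.11) hold for $k\le N$. By (3.11), $\|z_{k+1}-z_k\|\ge(1-\sigma)\kappa\varepsilon/L$. Insert this in (3.10) and sum over $k\le N$. □

**Remark 3.1.** Step 3 can always be carried out under Assumption 3.1, by the argument of [7, Proposition 2.3]. Let $d$ be a $Q$-descent direction at $z\in\mathcal L$. Let $t^*$ be the first $t>0$ with $\zeta(z+td,d)=\sigma\zeta(z,d)$, or $t^*=\infty$ if there is none. For finite $t\in[0,t^*]$ and every $q\in C$, integration gives

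$$\langle q,F(z+td)-F(z)\rangle\le\sigma t\zeta(z,d)\le\rho t\zeta(z,d)\langle q,e\rangle .$$

So (2.5) holds and $z+td\in\mathcal L$. Taking $q=p$ shows that $t^*<\infty$, and $t^*$ then satisfies even the strong Wolfe conditions.

## 4. Discussions

The proof in [11] rests on the Gilbert–Nocedal argument [4, 6]. That argument establishes the Zoutendijk condition, shows that the changes in the normalized directions are square summable, and uses Property (∗) to find blocks of iterations with many long steps. It then contradicts the boundedness of $\mathcal L$. None of these stages occurs in Section 3.

Other routes are available from the literature. Since $0\le\beta_k^{YPR}\le\mu_1\|u_k\|^2/\|u_{k-1}\|^2$, the YPR case also follows from Lemma 3.2 and the scaled FR theorem of [6], under the assumptions made there.

For all three techniques, one could use [7, Theorem 4.3]. Assume that $JF$ is Lipschitz on $\operatorname{conv}\mathcal L$ and that nonincreasing sequences in $F(\mathcal L)$ are bounded below. That theorem gives (1.3) for Wolfe steps and $\beta_k\ge0$, provided there are positive numbers $\omega_k$ and constants $a,b>0$ with

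$$\beta_k\le\omega_k/\omega_{k-1},\qquad \omega_k\ge a\|u_k\|^2,\qquad h_k\ge b\,\omega_k .$$

By (3.9), our $w_k$ qualifies. The proof of that theorem expands $\|d_k\|^2$, bounds the cross term $\langle u_k,d_{k-1}\rangle$ by the decrease of $F$, solves a recurrence with an infinite product, and contradicts the Zoutendijk condition. We keep the additive term $\kappa\|u_k\|^2$ in (3.9), so a one-line induction replaces the first three steps and the Zoutendijk condition is not needed. In exchange, the theorem in [7] reaches the unscaled FR and DY parameters, which our argument does not cover.

The two steps in the proof of Theorem 3.2 are classical. Summing an inequality such as (3.10) to obtain a path of finite length is familiar from the analysis of descent methods; see, for instance, [1]. Playing the curvature condition against continuity of the derivative goes back to Wolfe [10]. Convergence without a Lipschitz gradient was obtained for a different scalar CG technique in [8]. The contribution here is Lemma 3.3, which makes these elementary steps sufficient for the three vector techniques.

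## 5. Concluding remarks

For a continuously differentiable objective satisfying Assumption 3.1, and with standard Wolfe steps, the convergence result (1.3) for YPR, YLS and YHS follows from the two inequalities (3.8). The numerator in (3.7) enters only through its upper bound $\mu_1\|u_k\|^2$. Hence the results of Section 3 remain valid for any parameter with

$$0\le\beta_k\le\frac{\mu_1\|u_k\|^2}{E_k+\mu_2|b_k|},$$

where $E_k$ follows one fixed rule from (3.7). As in [11], the conclusion concerns the limit inferior, and we do not claim that the whole sequence $\{\|u_k\|\}$ tends to zero.
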